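# ON QUASI-VARIATIONAL INEQUALITIES WITHOUT COMPACTNESS BEYOND HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Hilbert space, a quasi-variational inequality with a strongly monotone Lipschitz operator is uniquely solvable when the projection onto the constraint set depends on the unknown with a small Lipschitz constant γ. We give an equivalent form of this condition that makes sense in every Banach space, and we study what survives there.

Uniqueness does not survive. If one operator, continuous on finite-dimensional subspaces, yields uniqueness for all right-hand sides and all moving sets with some γ > 0, then the space is isomorphic to a Hilbert space.

Existence survives for scalar Leray–Lions operators on $W_0^{1,p}$ with coercivity constant α and growth constant β, provided that γ < α/β and one constraint set satisfies a Slater condition in the supremum norm. In particular, the implicit obstacle problem for the $p$-Laplacian is solvable for every contractive obstacle map, without compactness or order assumptions. For $p\ne2$, a one-dimensional example shows that without the Slater condition existence fails for every γ > 0.

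**Key words:** Quasi-Variational Inequalities, Implicit Obstacle Problems, Leray–Lions Operators, Auxiliary Principle, Measures of Noncompactness.

**AMS (MOS) subject classifications:** 49J40, 35J87, 47H08, 46C15.

## 1. Introduction

In a quasi-variational inequality the constraint set $K(u)$ depends on the solution. There are three standard ways to handle this dependence; see [1, 14] for surveys. The first assumes that $K$ turns weak convergence into Mosco convergence, which is a compactness hypothesis [9]. The second assumes that $K$ respects an order [19]. The third assumes that the dependence is small.

Noor [16] and Noor and Oettli [17] expressed smallness, in a Hilbert space, by the condition

$$\|P_{K(u)}z-P_{K(v)}z\|\le\gamma\|u-v\|\quad\text{for all }u,v,z. \tag{1.1}$$

This is Assumption 3.1 of [16]. For an operator with strong monotonicity constant $\mu$ and Lipschitz constant $L$, Nesterov and Scrimali [15] proved unique solvability when $\gamma<\mu/L$. Wachsmuth [20] enlarged this range for gradient operators and moving sets.

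Quasilinear problems are posed in $W_0^{1,p}$, where these arguments break down. The usual estimates make the solution of an obstacle problem only a Hölder function of the obstacle, and smallness does not turn a Hölder estimate into a contraction. Contraction results are known for some constraints of special form with small data [18]. We know of no general counterpart of the Hilbert space theory.

In this paper we show that uniqueness and existence separate outside Hilbert spaces.

- The supremum of the constants γ for which some operator, continuous on finite-dimensional subspaces of $X$, guarantees uniqueness lies between $1/d(X)$ and $2\sqrt2/d(X)$. Here $d(X)$ is the Banach–Mazur distance from $X$ to a Hilbert space. For $W_0^{1,p}$ with $p\neq2$, no positive constant works.
- Existence nevertheless holds for scalar Leray–Lions operators when $\gamma<\alpha/\beta$, under a Slater condition that every one-sided obstacle constraint satisfies. The operator need not be Lipschitz continuous or strongly monotone. For the $p$-Laplacian the bound is $\gamma<1$, which is sharp.
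- Without the Slater condition, no positive γ guarantees existence for the $p$-Laplacian on an interval when $p\ne2$.

The mechanism is that the Slater condition prevents the gradients of solutions from oscillating. Compactness can then be lost only by concentration, and on concentrating sequences the solution map obeys a linear estimate.

In Section 2, we formulate the problem and restate (1.1) without projections. Section 3 treats uniqueness. In Section 4, we prove the existence theorems by means of an auxiliary problem. Section 5 contains the example without solutions.

## 2. Preliminaries

Let $X$ be a real Banach space with dual $X^*$. Let $T:X\to X^*$ and $g:X\to X$ be operators, and let $V:X\to2^{X^*}$ be multivalued. For each $u$, let $K(u)\subset X$ be nonempty, closed and convex. Following [16], we seek $u\in X$ and $w\in V(u)$ such that $g(u)\in K(u)$ and

$$\langle Tu+w,\;y-g(u)\rangle\ge0\quad\text{for all }y\in K(u). \tag{2.1}$$

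Whenever $X=W_0^{1,p}(\Omega)$, the set $\Omega\subset\mathbb R^N$ is nonempty, bounded and open. We take $1<p<\infty$, $p'=p/(p-1)$ and $\|u\|=\|\nabla u\|_p$.

**Special Cases: I.** If $g=I$ and $V\equiv\{-f\}$, the problem is to find $u\in K(u)$ with

$$\langle Tu-f,\;y-u\rangle\ge0\quad\text{for all }y\in K(u). \tag{2.2}$$

**II.** If also $K(u)=m(u)+K_0$ for a map $m$ and a fixed set $K_0$, we speak of a *moving set*.

**III.** If $X=W_0^{1,p}(\Omega)$ and $K(u)=\{y:y\ge\Phi(u)\}$ with $\Phi:X\to X$, then (2.2) is the *implicit obstacle problem*.

**IV.** The choice $K(u)=\{y:\Phi_1(u)\le y\le\Phi_2(u)\}$ gives the *implicit two-obstacle problem*.

**Definition 2.1:** The operator $Tu=-\operatorname{div}a(x,u,\nabla u)$ on $W_0^{1,p}(\Omega)$ is a *Leray–Lions operator with constants* $\alpha,\beta>0$ if $a$ is a Carathéodory function and

$$(a(x,s,\xi)-a(x,s,\xi'))\cdot(\xi-\xi')>0\quad\text{for }\xi\ne\xi', \tag{2.3}$$

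$$a(x,s,\xi)\cdot\xi\ge\alpha|\xi|^p-h_1(x),\qquad |a(x,s,\xi)|\le\beta|\xi|^{p-1}+h_2(x), \tag{2.4}$$

with $h_1\in L^1$ and $h_2\in L^{p'}$. For $T=-\Delta_p$ we have $\alpha=\beta=1$.

**Definition 2.2:** Let $X=W_0^{1,p}(\Omega)$.

(a) A set $C\subset X$ satisfies the *Slater condition* if, for every compact $Q\subset\Omega$, there are $y\in X$ and $\eta>0$ with the following property: $y+\varphi\in C$ whenever $\varphi\in X$ vanishes outside $Q$ and $\|\varphi\|_\infty\le\eta$.

(b) A continuous map $\ell:X\to X$ is *nonconcentrating* if $\|\ell(u)\|=o(\|u\|)$ as $\|u\|\to\infty$ and, for $u$ in any bounded set, the functions $|\nabla\ell(u)|^p$ are bounded in $L^1$ and uniformly integrable.

In a general Banach space, write $\sigma_u(q)=\sup\{\langle q,y\rangle:y\in K(u)\}$ for $q\in X^*$.

**Assumption 2.1:** All the functions $\sigma_u$ have the same effective domain $D$, and

$$|\sigma_u(q)-\sigma_v(q)-\sigma_u(q')+\sigma_v(q')|\le\gamma\|u-v\|\,\|q-q'\| \tag{2.5}$$

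for all $u,v\in X$ and $q,q'\in D$.

A moving set satisfies this assumption when $m$ is γ-Lipschitz. Taking $q'=0$ in (2.5) gives

$$|\sigma_u(q)-\sigma_v(q)|\le\gamma\|u-v\|\,\|q\|. \tag{2.6}$$

By separation, the Hausdorff distance between $K(u)$ and $K(v)$ is then at most $\gamma\|u-v\|$.

**Lemma 2.1:** (a) *Let Assumption 2.1 hold. If $x_i\in K(v_i)$ and $\sigma_{v_i}(q_i)=\langle q_i,x_i\rangle$ for $i=1,2$, then*

$$\langle q_1-q_2,x_1-x_2\rangle\ge-\gamma\|v_1-v_2\|\,\|q_1-q_2\|. \tag{2.7}$$

(b) *In a Hilbert space, Assumption 2.1 is equivalent to (1.1), with the same constant.*

**Proof:** (a) We have $\langle q_1-q_2,x_1\rangle\ge\sigma_{v_1}(q_1)-\sigma_{v_1}(q_2)$. Add the same inequality with the indices exchanged, and use (2.5).

(b) Inequality (2.7) with $x_i=P_{K(v_i)}z$ and $q_i=z-x_i$ gives (1.1).

Conversely, assume (1.1). The function

$$e_u(z)=\sup_{y\in K(u)}\{\langle z,y\rangle-\tfrac12\|y\|^2\}=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,K(u))^2$$

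has gradient $P_{K(u)}z$. Hence $q\mapsto t^{-1}(e_u-e_v)(tq)$ has Lipschitz constant $\gamma\|u-v\|$ for every $t>0$. As $t\to\infty$, its value at $0$ tends to $0$, and $t^{-1}e_u(tq)$ increases to $\sigma_u(q)$. Thus $\sigma_u(q)$ and $\sigma_v(q)$ are finite together, and (2.5) follows. $\square$

For compact convex sets in $\mathbb R^n$, the Lipschitz constant of the difference of two support functions is the Demyanov distance [7]. So (1.1) is Lipschitz continuity in that distance.

We also need the Hausdorff measure of noncompactness $\chi(B)$. It is the infimum of all $r$ such that finitely many balls of radius $r$ cover $B$. It does not change on passing to the closed convex hull. A decreasing sequence of nonempty closed bounded sets with $\chi\to0$ has a nonempty compact intersection [2].

**Lemma 2.2 [12]:** *If a convex subset $\Sigma$ of a normed space is not totally bounded, then there is a Lipschitz map $F:\Sigma\to\Sigma$ with $\inf_x\|F(x)-x\|>0$.*

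## 3. Linearization Technique

Let $d(X)\in[1,\infty]$ be the infimum of all $d$ for which $X$ has an inner product norm with $|x|\le\|x\|\le d|x|$.

**Theorem 3.1:** *Let $X$ be a real Banach space of dimension at least two, and let $\gamma>0$.*

(a) *If $\gamma\,d(X)<1$, then there is a bounded linear operator $T$ for which (2.2) has exactly one solution, for every $f$ and every $K$ satisfying Assumption 2.1.*

(b) *Let $T:X\to X^*$ be any operator such that $(u,y)\mapsto\langle Tu,y\rangle$ is continuous on finite-dimensional subspaces. Suppose that (2.2) has at most one solution for every $f$ and every moving set with $m$ γ-Lipschitz and $K_0$ a closed subspace of codimension at most one. Then $\gamma\,d(X)\le2\sqrt2$.*

**Proof:** (a) Choose $|\cdot|$ and $d$ as above with $\gamma d<1$. Let $T$ be the Riesz map of $|\cdot|$, so that $\|Tx\|\le|x|$. Let $G(v)$ be the $|\cdot|$-projection of $T^{-1}f$ onto $K(v)$. The solutions of (2.2) are the fixed points of $G$.

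Apply (2.7) with $x_i=G(v_i)$ and $q_i=f-Tx_i$. This gives $|x_1-x_2|\le\gamma\|v_1-v_2\|$. Hence $G$ is a contraction with constant $\gamma d$.

(b) The choice $K_0=X$ shows that $T$ is injective. We claim that

$$|\langle Tu-Tv,u-v\rangle|\ge\gamma\|Tu-Tv\|\,\|u-v\|>0\quad\text{for }u\ne v. \tag{3.1}$$

Suppose that this fails, and let $K_0$ be the kernel of $Tu-Tv$. Then $\operatorname{dist}(u-v,K_0)<\gamma\|u-v\|$. Choose $e\in u-v+K_0$ with $\|e\|\le\gamma\|u-v\|$, and put

$$f=Tv,\qquad m(x)=v+\frac{\|x-v\|}{\|u-v\|}\,e.$$

The map $m$ is γ-Lipschitz, $K(v)=v+K_0$ and $K(u)=u+K_0$. Both $Tv-f$ and $Tu-f$ vanish on $K_0$, so $u$ and $v$ both solve (2.2). This contradiction proves (3.1). In particular, $\gamma\le1$.

Fix a subspace $E$ with $2\le\dim E<\infty$. The set of pairs $u\neq v$ in $E$ is connected, so $\langle Tu-Tv,u-v\rangle$ has constant sign on it. Replacing $T$ by $-T$ if necessary, we take this sign to be positive.

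Regard $T$ as a map from $E$ to $E^*$, and let $S$ be its convolution with a nonnegative mollifier. Averaging (3.1) gives

$$\langle Su-Sv,u-v\rangle\ge\gamma\|Su-Sv\|_{E^*}\|u-v\|,$$

and the left side is positive for $u\neq v$. So $S$ has a nonzero derivative $L$ at some point, and

$$\langle Lh,h\rangle\ge\gamma\|Lh\|\,\|h\|\quad\text{for all }h\in E. \tag{3.2}$$

Let $M=\|L\|$ and $\mu=\min_{\|h\|=1}\langle Lh,h\rangle$. Take unit vectors $x,y$ with $\langle Lx,x\rangle=\mu$ and $\|Ly\|=M$. For $0<t<1$, average (3.2) over $h=x\pm ty$:

$$\mu+t^2M\ge\gamma(1-t)\,\frac{\|Lx+tLy\|+\|Lx-tLy\|}{2}\ge\gamma(1-t)tM.$$

With $t=\gamma/(2+2\gamma)$ we obtain $\mu/M\ge\gamma^2/(4+4\gamma)\ge\gamma^2/8$.

Therefore $|h|_E=(\langle Lh,h\rangle/M)^{1/2}$ is an inner product norm on $E$ with $|h|_E\le\|h\|\le(2\sqrt2/\gamma)|h|_E$. Take the pointwise limit of these norms along an ultrafilter refining the inclusion order of the subspaces $E$. The limit satisfies the same bounds and the parallelogram law on $X$. $\square$

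**Remark 3.1:** Without the absolute value, (3.1) is the δ-monotonicity studied by Kovalev [10]. The space $W_0^{1,p}(\Omega)$ contains $\ell^p$ isometrically, so $d(X)=\infty$ when $p\ne2$. On this space, no choice of operator restores a uniqueness theorem for general moving sets.

Uniqueness fails for obstacles as well.

**Example 3.1:** Let $p\neq2$, $\Omega=(0,2)$, $T=-\Delta_p$ and $0<\tau<1$. Put $\kappa(b)=(b^{p-1}+1)^{1/(p-1)}-b$ for $b\geq0$. Since $\kappa(b)\sim b^{2-p}/(p-1)$ at infinity, there are $b_1,b_2$ with $0<\kappa(b_2)\le\tau\kappa(b_1)$.

Define $u_0,u_1\in X$, symmetric about $x=1$, as follows. The slopes of $u_0$ on $(0,\tau)$ and $(\tau,1)$ are $b_1$ and $b_2$. Those of $u_1$ are $b_1+\kappa(b_1)$ and $b_2+\kappa(b_2)$. With $f=Tu_0$ we have $Tu_1-f=2\delta_1$, where $\delta_1$ is the Dirac mass at $1$.

The function $h=u_1-u_0$ is concave. It therefore lies above $e(x)=h(1)\min(x,2-x)$, with equality at $x=1$. Hence both $u_0$ and $u_1$ solve the implicit obstacle problem with

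$$\Phi(u)=u_0+\min\{1,\|u-u_0\|/\|h\|\}\,e.$$

The Lipschitz constant of $\Phi$ is at most $\|e\|/\|h\|\le2\tau^{1-1/p}$, which is arbitrarily small.

## 4. Auxiliary Principle Technique

In this section $X=W_0^{1,p}(\Omega)$, and $T$ is a Leray–Lions operator with constants $\alpha,\beta$. We write $T_vu=-\operatorname{div}a(x,v,\nabla u)$.

**Theorem 4.1:** *Let Assumption 2.1 hold with*

$$\gamma<\alpha/\beta,$$

*and let $K(0)$ satisfy the Slater condition. Let $g=I-\ell$ with $\ell$ nonconcentrating. Let $V$ be upper semicontinuous, with nonempty closed convex values contained in a compact convex set $W\subset X^*$. Then (2.1) has a solution. In particular, (2.2) has a solution for every $f\in X^*$.*

The proof rests on the following lemma. Its first assertion is a variant of a theorem of Boccardo and Murat [4], and we use their truncation argument.

**Lemma 4.1:** *Let $u_n\rightharpoonup u$ and $v_n\rightharpoonup v$ in $X$, with $\|u_n-u\|\to\rho$, and let $w_n\to w$ in $X^*$. Put $q_n=-(T_{v_n}u_n+w_n)$. Suppose that for every compact $Q\subset\Omega$ there is $C_Q$ such that*

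$$|\langle q_n,\varphi\rangle|\le C_Q\|\varphi\|_\infty \tag{4.1}$$

*for all $n$ and all bounded $\varphi\in X$ vanishing outside $Q$. Put $A_n=a(x,v_n,\nabla u_n)$ and $A=a(x,v,\nabla u)$.*

*Then, along a subsequence, $\nabla u_n\to\nabla u$ and $A_n\to A$ almost everywhere, and*

$$\liminf\int(A_n-A)\cdot\nabla(u_n-u)\ge\alpha\rho^p,\qquad\limsup\|A_n-A\|_{p'}\le\beta\rho^{p-1}. \tag{4.2}$$

*Moreover, if the functions $|Y_n|^p$ are bounded in $L^1$ and uniformly integrable, then*

$$\int|A_n-A|\,|Y_n|\to0. \tag{4.3}$$

**Proof:** We may assume that $u_n\to u$ and $v_n\to v$ in $L^p$ and almost everywhere. By dominated convergence, $B_n=a(x,v_n,\nabla u)$ tends to $A$ in $L^{p'}$. Put $e_n=(A_n-B_n)\cdot\nabla(u_n-u)\ge0$.

Let $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$, and let $Q$ be its support. Let $z_n$ be the truncation of $u_n-u$ at the levels $\pm\delta$. Then $z_n\rightharpoonup0$ in $X$ and $z_n\to0$ in $L^p$. So the three terms

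$$\langle w_n,\psi z_n\rangle,\qquad\int z_nA_n\cdot\nabla\psi,\qquad\int\psi B_n\cdot\nabla z_n$$

tend to zero. Taking $\varphi=\psi z_n$ in (4.1) now gives

$$\limsup\int_{\{|u_n-u|<\delta\}}\psi e_n\le C_Q\delta.$$

The measure of $\{|u_n-u|\ge\delta\}$ tends to zero, and $\delta$ is arbitrary. Hence $\psi e_n\to0$ in measure. By a diagonal argument, $e_n\to0$ almost everywhere along a subsequence.

At almost every point, (2.4) then shows that $\nabla u_n(x)$ is bounded. By (2.3), its only limit point is $\nabla u(x)$. This proves the almost everywhere convergence.

Since $A_n$ is bounded in $L^{p'}$, Egorov's theorem and Hölder's inequality give (4.3). In particular $A_n\rightharpoonup A$, so

$$\int(A_n-A)\cdot\nabla(u_n-u)=\int A_n\cdot\nabla u_n-\int A\cdot\nabla u+o(1).$$

Apply Fatou's lemma to $A_n\cdot\nabla u_n-\alpha|\nabla u_n|^p+h_1\ge0$. It shows that the right side is at least $\alpha(\|u_n\|^p-\|u\|^p)+o(1)$. By the Brezis–Lieb lemma [5], $\|u_n\|^p-\|u\|^p\to\rho^p$. This proves the first part of (4.2).

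For each $\varepsilon>0$, (2.4) provides a function $H_\varepsilon\in L^{p'}$ such that

$$\bigl(|A_n-A|-(1+\varepsilon)\beta|\nabla(u_n-u)|^{p-1}\bigr)^+\le H_\varepsilon\quad\text{for all }n.$$

The left side tends to zero almost everywhere, hence in $L^{p'}$. Letting $\varepsilon\to0$ gives the second part of (4.2). $\square$

**Proof of Theorem 4.1:** For $(v,w)\in X\times W$, consider the auxiliary problem of finding $u\in\ell(v)+K(v)$ such that

$$\langle T_vu+w,\;y+\ell(v)-u\rangle\ge0\quad\text{for all }y\in K(v). \tag{4.4}$$

The operator $T_v$ is continuous, bounded, strictly monotone and coercive. So (4.4) has a unique solution $u=G(v,w)$; see [13, Chapter 2]. With $q=-(T_vu+w)$, it satisfies

$$\sigma_v(q)=\langle q,u-\ell(v)\rangle. \tag{4.5}$$

Put $\theta=\gamma\beta/\alpha<1$.

**(a) An invariant ball.** Fix $y_0\in K(0)$. By (2.6), $\sigma_v(q)\ge\langle q,y_0\rangle-\gamma\|v\|\|q\|$. Together with (4.5) and (2.4), this gives

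$$\alpha\|u\|^p-c(1+\|u\|)\le(\beta\|u\|^{p-1}+c)\bigl(\gamma\|v\|+\|\ell(v)\|+\|y_0\|\bigr),$$

with $c$ independent of $v$ and $w$. If $\|v\|\le\|u\|=t$, this reads $\alpha t^p\le\gamma\beta t^p+o(t^p)$. Hence $t\le R$ for a fixed $R$. It follows that $G$ maps $B_R\times W$ into the closed ball $B_R$.

**(b) The main estimate.** Let $z\in X$, and let $v_n\in B_R$ satisfy $\|v_n-z\|\le r$. Let $w_n\in W$, and suppose that $u_n=G(v_n,w_n)\rightharpoonup u$. We claim that

$$\limsup\|u_n-u\|\le\theta r. \tag{4.6}$$

Pass to a subsequence along which $\|u_n-u\|$ tends to its upper limit $\rho$, while $v_n\rightharpoonup v$ and $w_n\to w$. The functionals $q_n=-(T_{v_n}u_n+w_n)$ are bounded. By (4.5) and (2.6),

$$\sigma_0(q_n)\le\langle q_n,u_n-\ell(v_n)\rangle+\gamma R\|q_n\|\le C.$$

For $Q,y,\eta,\varphi$ as in the Slater condition, we obtain $\langle q_n,\pm\varphi\rangle\le C-\langle q_n,y\rangle$. Thus (4.1) holds, and we pass to the subsequence of Lemma 4.1.

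Now $q_n\rightharpoonup q=\operatorname{div}A-w$. Support functions are weakly lower semicontinuous. Therefore $\sigma_0(q)\le C$, so that $q\in D$, and

$$\liminf\,[\sigma_z(q_n)-\sigma_z(q)]\ge0. \tag{4.7}$$

Using (2.5), then (4.5) and the inclusion $u_n-\ell(v_n)\in K(v_n)$, we find

$$\sigma_z(q_n)-\sigma_z(q)-\gamma r\|q_n-q\|\le\sigma_{v_n}(q_n)-\sigma_{v_n}(q)\le\langle q_n-q,u_n-\ell(v_n)\rangle.$$

By (4.3) with $Y_n=\nabla(u-\ell(v_n))$, the last expression equals $-\int(A_n-A)\cdot\nabla(u_n-u)+o(1)$. Also $\|q_n-q\|\le\|A_n-A\|_{p'}+o(1)$. In view of (4.7),

$$\int(A_n-A)\cdot\nabla(u_n-u)\le\gamma r\|A_n-A\|_{p'}+o(1). \tag{4.8}$$

By (4.2), $\alpha\rho^p\le\gamma r\beta\rho^{p-1}$. This proves (4.6).

**(c) Continuity.** Let $(v_n,w_n)\to(v,w)$ in $B_R\times W$. By (4.6) with $z=v$ and arbitrarily small $r$, every weakly convergent subsequence of $u_n=G(v_n,w_n)$ converges strongly. Let $u$ be such a limit.

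Along this subsequence $T_{v_n}u_n\to T_vu$. Moreover $K(v_n)\to K(v)$ in the Hausdorff distance. We may therefore pass to the limit in (4.4), which gives $u=G(v,w)$. So $G$ is continuous.

**(d) Decrease of noncompactness.** We claim that

$$\chi(G(B\times W))\le\theta\chi(B)\quad\text{for }B\subset B_R. \tag{4.9}$$

It suffices to prove $\chi(G(B\times W))\le\theta r$ when $B$ lies in one ball of radius $r$. Suppose instead that $\chi(G(B\times W))>r'>\theta r$.

Let $(x_i)$ be a dense sequence in $X$. Choose $u_n\in G(B\times W)$ with $\|u_n-x_i\|>r'$ for all $i\le n$. By density, $\liminf\|u_n-x\|\ge r'$ for every $x\in X$. Taking for $x$ the limit of a weakly convergent subsequence contradicts (4.6).

**(e) Existence.** We conclude by Darbo's construction [6]. Put $C_0=B_R$ and $C_{k+1}=\overline{\operatorname{conv}}\,G(C_k\times W)$. These sets decrease, and $\chi(C_k)\le\theta^kR$ by (4.9). Their intersection $C_\infty$ is nonempty, compact and convex, and $G(C_\infty\times W)\subset C_\infty$.

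The map $(v,w)\mapsto\{G(v,w)\}\times V(v)$ is upper semicontinuous on $C_\infty\times W$, with nonempty closed convex values in that set. By the Kakutani–Fan theorem [8], it has a fixed point $(u,w)$. For this pair, (4.4) is (2.1). $\square$

**Corollary 4.1:** *Let $\Phi:X\to X$ be the sum of a γ-Lipschitz map and a nonconcentrating map. If $\gamma<\alpha/\beta$, the implicit obstacle problem has a solution for every $f\in X^*$. For the $p$-Laplacian, the condition $\gamma<1$ cannot be relaxed to $\gamma\le1$.*

**Proof:** Write $\Phi=m+\ell$. Apply Theorem 4.1 with $g=I-\ell$, $V\equiv\{-f\}$ and $K(u)=\{y:y\ge m(u)\}$. The Slater condition holds with $\eta=1$ and $y=m(0)+\psi$, where $\psi\ge0$ is a cutoff function equal to $1$ on $Q$.

For the last assertion, take $\Phi(u)=u+\psi$ with $\psi\geq0$ and $\psi\neq0$. Then no $u$ satisfies $u\ge\Phi(u)$. $\square$

The method also applies to two obstacles that move independently. Assumption 2.1 is not needed here.

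**Theorem 4.2:** *Let $\Phi_1,\Phi_2:X\to X$ have Lipschitz constants $\gamma_1,\gamma_2$ with*

$$\gamma:=(\gamma_1^p+\gamma_2^p)^{1/p}<\alpha/\beta.$$

*Suppose that $\Phi_2(v)-\Phi_1(v)\ge\omega$ for all $v$, where $\omega$ is continuous and positive on $\Omega$. Then the implicit two-obstacle problem has a solution for every $f\in X^*$.*

**Proof:** Define $G$ by (4.4) with $\ell=0$ and $W=\{-f\}$. Testing with $y=\Phi_1(v)$ gives step (a).

In step (b), put $\bar y_n=\frac12(\Phi_1(v_n)+\Phi_2(v_n))$. Then $\bar y_n\pm\varphi\in K(v_n)$ whenever $\varphi$ vanishes outside $Q$ and $|\varphi|\le\frac12\min_Q\omega$. Hence $\langle q_n,\pm\varphi\rangle\le\langle q_n,u_n-\bar y_n\rangle\le C$, and Lemma 4.1 applies.

Now test (4.4) with

$$y_n=\max\{\Phi_1(v_n),\min\{u,\Phi_2(v_n)\}\}.$$

At almost every point, $\nabla y_n$ equals one of $\nabla u$, $\nabla\Phi_1(v_n)$ and $\nabla\Phi_2(v_n)$. Thus $|\nabla y_n|\le H+Z_n$, where $H\in L^p$ is fixed and

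$$Z_n=\max_i|\nabla(\Phi_i(v_n)-\Phi_i(z))|,\qquad\|Z_n\|_p\le\gamma r.$$

Since $|y_n-u|\le|u_n-u|$, we also have $y_n-u_n\rightharpoonup0$. So (4.4) gives $\int(A_n-A)\cdot\nabla(u_n-y_n)\le o(1)$. By (4.3) this implies (4.8), and hence (4.6).

In step (c), the limit $u$ lies between $\Phi_1(v)$ and $\Phi_2(v)$. Every $y\in K(v)$ is the weak limit of its truncations between $\Phi_1(v_n)$ and $\Phi_2(v_n)$. This suffices for passing to the limit, because $T_{v_n}u_n$ converges strongly. Steps (d) and (e) are unchanged. $\square$

**Remark 4.1:** The constants $\alpha$ and $\beta$ only describe the behavior of $a$ for large gradients. Even for $p=2$, the theorems therefore cover operators that are neither strongly monotone nor Lipschitz continuous, to which [15, 16, 20] do not apply. Example 3.1 shows that they cannot be obtained by a contraction argument.

**Remark 4.2:** Boccardo and Murat [3] showed that higher integrability of the gradients of obstacles can replace strong convergence. The nonconcentrating term $\ell$ reflects this fact. Almost everywhere convergence has also been used in metric fixed point theory; see [11]. The new ingredient here is estimate (4.6), which allows the constraints to concentrate.

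## 5. Oscillation Technique

We now show that the Slater condition cannot be removed, however small γ is.

**Theorem 5.1:** *Let $p\ne2$, $X=W_0^{1,p}(0,2)$ and $T=-\Delta_p$. Let $u_0(x)=\min(x,2-x)$ and $f=Tu_0$. For every $\gamma>0$ there are a closed subspace $K_0$ and a γ-Lipschitz map $m:X\to X$ with bounded range such that (2.2), with $K(u)=m(u)+K_0$, has no solution.*

**Proof:** Write $j(t)=|t|^{p-2}t$. We first find a small oscillating shift of the constraint that produces a much larger shift of the solution. We then use such shifts to reproduce a map without approximate fixed points.

**(a) The profile.** For every $\varepsilon\in(0,\frac12)$ there are $b,k\in L^p(0,1)$ of mean zero, with $k\neq0$, such that

$$\|b\|_p\le\varepsilon\|k\|_p,\qquad\int_0^1j(1+b+k)\,k=0. \tag{5.1}$$

To see this, let $\eta>0$ be small. Let $\zeta$ take each of the values $\pm1$ on a set of measure $\eta^2/2$, and each of the values $\pm\eta$ on a set of measure $(1-\eta^2)/2$. Then $\int j(1+\zeta)=1+O(\eta^2)$. The function $\Gamma=j(1+\zeta)-\int j(1+\zeta)$ therefore satisfies

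$$|\Gamma|\ge c|\zeta|,\qquad0<\int\Gamma\zeta=O(\eta^2),$$

with $c>0$ independent of $\eta$.

Put $r=\max(p,p')>2$. Then $\|\Gamma\|_{p'}\|\zeta\|_p\ge c\,\eta^{1+2/r}$. Hence $\nu=\int\Gamma\zeta/\|\Gamma\|_{p'}$ is $o(\|\zeta\|_p)$ as $\eta\to0$.

Choose $h$ with $\|h\|_p=1$ and $\int\Gamma h=\|\Gamma\|_{p'}$. Put $b=\nu(h-\int h)$ and $k=\zeta-b$. Then $\int\Gamma k=0$ and $\|b\|_p\le2\nu$. So (5.1) holds for small $\eta$.

**(b) A map without approximate fixed points.** Give the set

$$\Sigma=\Bigl\{\xi\in\ell^\infty:\xi_n\ge0,\ \sum_n\xi_n\le1\Bigr\}$$

the supremum metric. By Lemma 2.2, there are a Λ-Lipschitz map $F:\Sigma\to\Sigma$ and $\delta>0$ with $\|F(\xi)-\xi\|_\infty\ge\delta$ for all $\xi$.

For $\xi\in\ell^\infty$, let $\lambda(\xi)$ be the least $\lambda\ge0$ with $\sum(\xi_n-\lambda)^+\le1$. This function is 1-Lipschitz. Thus $\pi(\xi)=((\xi_n-\lambda(\xi))^+)_n$ is a 2-Lipschitz retraction of $\ell^\infty$ onto $\Sigma$.

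Fix an integer $L>8/\delta$. Then fix $\varepsilon\in(0,\frac12)$ with $16L^3\Lambda\varepsilon\le\gamma$, and take $b,k$ from (a).

**(c) Encoding.** For $\xi\in\Sigma$, put $s_0=0$ and $s_n=\sum_{i\le n}(\xi_i-1/L)^+$. At most $L$ summands are nonzero, so $s_n$ is a $2L$-Lipschitz function of $\xi$.

For $1\le l\le L$, let $c_l$ be the midpoint of $I_l=((l-1)/L,\,l/L)$, and define

$$t_{l,n}(\xi)=\bigl(\min\{1,\;L(c_l-s_{n-1}),\;L(s_n-c_l)\}\bigr)^+.$$

These functions are $2L^2$-Lipschitz. For each $l$, at most one $n$ has $t_{l,n}>0$. Counting the midpoints in $(s_{n-1},s_n)$ gives

$$L\xi_n-4\le\#\{l:t_{l,n}=1\}\le\#\{l:t_{l,n}>0\}\le L\xi_n+1. \tag{5.2}$$

Regard $I_l$, with normalized Lebesgue measure, as a probability space. Choose on it independent random variables $\omega_{l,1},\omega_{l,2},\dots$, uniformly distributed on $(0,1)$. For a function $h$ on $(0,1)$, let $h_{l,n}$ equal $h\circ\omega_{l,n}$ on $I_l$ and zero elsewhere.

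Let $K_0\subset X$ be the closed span of the primitives of the functions $k_{l,n}$. Define $M:\Sigma\to X$ by

$$M(\xi)'=u_0'+\sum_{l,n}t_{l,n}(\xi)\,b_{l,n}.$$

On each $I_l$, at most two indices contribute to the difference of two values of $M$. Hence $M$ is bounded and has Lipschitz constant at most $4L^2\|b\|_p$.

Let $\phi(t)$ be the minimizer of $s\mapsto\int_0^1|1+tb+sk|^p$. Since $k$ has mean zero, $\phi(0)=0$. By (5.1), $\phi(1)=1$. We claim that the variational inequality for $T-f$ on $M(\xi)+K_0$ is solved by the function $u_\xi$ with

$$u_\xi'=u_0'+\sum_{l,n}\bigl(t_{l,n}b_{l,n}+\phi(t_{l,n})k_{l,n}\bigr). \tag{5.3}$$

It suffices to check that $\int_{I_l}(j(u_\xi')-1)k_{l,n}=0$ for all $l,n$. If $t_{l,n}>0$, this follows from the definition of $\phi$. If $t_{l,n}=0$, it follows from independence. By strict monotonicity, $u_\xi$ is the only solution.

**(d) Decoding.** Choose $k^*\in L^{p'}(0,1)$ with $\int k^*k=1$ and $\|k^*\|_{p'}=1/\|k\|_p$. For $u\in X$, let $z_{l,n}(u)$ be the point of $[0,1]$ nearest to

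$$2L\int_{I_l}k^*_{l,n}\,(u'-1).$$

Define $Z:X\to\ell^\infty$ by $Z(u)_n=L^{-1}\sum_lz_{l,n}(u)$. Its Lipschitz constant is at most $2L/\|k\|_p$.

If $t_{l,n}(\xi)=0$, independence gives $z_{l,n}(u_\xi)=0$. If $t_{l,n}(\xi)=1$, the displayed number is at least $2(1-\varepsilon)\geq1$, so $z_{l,n}(u_\xi)=1$. By (5.2),

$$\|Z(u_\xi)-\xi\|_\infty\le4/L. \tag{5.4}$$

**(e) Conclusion.** Put $m=M\circ F\circ\pi\circ Z$. This map has bounded range, and its Lipschitz constant is at most $16L^3\Lambda\varepsilon\le\gamma$.

Suppose that $u$ solves (2.2). Put $\xi^0=\pi(Z(u))$ and $\xi=F(\xi^0)$. Then $K(u)=M(\xi)+K_0$, so $u=u_\xi$. By (5.4),

$$\delta\le\|\xi^0-F(\xi^0)\|_\infty=\|\pi(Z(u_\xi))-\pi(\xi)\|_\infty\le8/L<\delta,$$

which is a contradiction. $\square$

**Remark 5.1:** For $p=2$, Lemma 2.1 shows that every problem of the type in Theorem 5.1 with $\gamma<1$ has exactly one solution. For $p\ne2$ on an interval, implicit obstacle problems keep existence in the whole range $\gamma<1$ but lose uniqueness for every $\gamma>0$. General moving sets lose both.

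**Remark 5.2:** Several questions remain open. We have shown that $\alpha/\beta$ is the best constant only when $\alpha=\beta$. Theorem 4.1 concerns scalar equations and convex-valued $V$ with relatively compact range, so it does not contain the nonconvex Lipschitz multifunctions of [16]. Finally, (4.9) shows that the iterates $u_{n+1}=G(u_n,w_n)$, with $u_0\in B_R$ and $w_n\in V(u_n)$, form a relatively compact set, but we do not claim that they converge. A convergent algorithm under the hypotheses of Theorem 4.1 remains to be found.
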